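# The Joint Law of All SINRs of an MMSE MIMO Receiver: A Total Variation Analysis for Correlated Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the joint law of all $M$ SINRs of a linear MMSE receiver, up to an error that vanishes in total variation. The channel is Kronecker-correlated Rayleigh, the antenna numbers grow proportionally, the SNR is fixed, and the correlation spectra are bounded away from zero and infinity. The law is the Gaussian law with the same mean and covariance, tilted by the exponential of a cubic polynomial. Its distance from the nearest Gaussian law is $\operatorname{erf}\sqrt{b/48}+o(1)$, where $b$ is the multivariate skewness, which we compute. Any $o(M)$ of the SINRs are asymptotically jointly Gaussian. When the transmit correlation matrix is diagonal, this range is sharp, but raising every SINR to one explicit power makes the entire vector asymptotically Gaussian.

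## I. Introduction

A linear MMSE receiver turns a MIMO link into $M$ parallel subchannels with signal to interference and noise ratios (SINRs) $\gamma_1,\dots,\gamma_M$. Moustakas, Kumar and Caire [1] used replicas to compute the means and covariances of the SINRs for correlated channels. They stressed the joint Gaussianity of the SINRs as the basis for analyzing the mutual information.

Suppose that a designer takes this property literally and replaces the SINRs by a Gaussian vector with the correct mean and covariance. Will every event have nearly the right probability? The event might be the failure of a scheduler, a bit-loading rule or a decoder, and it may involve all the streams. Central limit theorems in fixed dimension do not settle this, because the number of SINRs grows with the array.

In this paper we answer the question by finding the law of the whole vector. The Gaussian model misses exactly one statistic, a cubic polynomial, whose effect generally persists in the large antenna limit. For an uncorrelated channel with twice as many receive as transmit antennas, the limiting total variation error is $0.29$ at 3 dB. For a square channel at 30 dB it exceeds $0.98$.

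Asymptotic Gaussianity is known for one SINR [3], [5], and, for channels with independent columns, for a fixed number of SINRs and for the sum rate [2], [4]. Non-Gaussian approximations of a single SINR appear in [6], [7]. The mean sum rate under Kronecker correlation was treated rigorously in [8]. For unitarily invariant matrices, [9] gives Gaussian approximations of collections of entries in Wasserstein distance. To our knowledge, the law of the full SINR vector has not been obtained in total variation, even without correlations.

The closest result in form is that of Rácz and Richey [10], who found the same error-function profile between the Wishart and Gaussian orthogonal ensembles by comparing explicit densities. We have no such density to start from. Our tools are the Stein kernels and their iterates of [11], [12], and an integration by parts of the kind used in [13] to bound Fisher information.

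## II. System model

The $N\times M$ channel is $H=R^{1/2}GT^{1/2}$, where $G$ has independent $\mathcal{CN}(0,1)$ entries. At SNR $\rho$, put
$$
X=\sqrt{\rho/M}\,H,\qquad Q=(I+X^*X)^{-1},\qquad \gamma_k=\frac1{Q_{kk}}-1 .
$$

**Standing assumptions.** We let $M\to\infty$ with $\rho>0$ fixed. The ratio $\beta=M/N$ and all eigenvalues of $R$ and $T$ stay in a fixed compact subset of $(0,\infty)$. The eigenvectors are arbitrary.

An SINR may be reported linearly, in decibels or as a rate. We call a fixed smooth function $\psi:(0,\infty)\to\mathbb R$ a *scale* if $\psi'$ never vanishes and $|\psi(\gamma)|\le C(\gamma+1/\gamma)^C$. We write $f(q)=\psi(1/q-1)$, so that $\psi(\gamma_k)=f(Q_{kk})$.

Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ is the operator norm, and $\|U\|_q=(\mathbb E|U|^q)^{1/q}$. The constants $c,C>0$ do not depend on $M$. We set $d_{\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

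## III. Methodology

We first express the joint law through its first three moments. We then evaluate the third-order term and deduce when the Gaussian approximation holds. The two theorems are proved in the Appendix.

### A. The joint law of the SINRs

Let $\Lambda$ be any deterministic real $n\times M$ matrix of rank $n$, where $1\le n\le M$ may depend on $M$. The main case is $\Lambda=I$. Define
$$
y=\Lambda\,(\psi(\gamma_1),\dots,\psi(\gamma_M))^{\mathsf T},\qquad x=\operatorname{Cov}(y)^{-1/2}(y-\mathbb Ey).
$$
Let $\mu$ be the law of $x$ and $\nu$ the standard Gaussian law on $\mathbb R^n$. Put
$$
\kappa_{klm}=\mathbb E\,x_kx_lx_m,\qquad b=|\kappa|^2,\qquad
Y(z)=\frac16\sum_{k,l,m}\kappa_{klm}\,(z_kz_lz_m-3z_kI_{lm}).
$$
The number $b$ is Mardia's multivariate skewness [14].

**Theorem 1.** *Under the standing assumptions, for every scale and every such $\Lambda$, we have $b\le Cn/M$ and*
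$$
\lim_{L\to\infty}\limsup_{M\to\infty}\ \sup_A\left|\mu(A)-\int_{A\cap\{|Y|\le L\}}e^{Y-b/12}\,d\nu\right|=0. \tag{1}
$$
*Moreover,*
$$
d_{\rm TV}(\mu,\nu)=\operatorname{erf}\sqrt{b/48}+o(1), \tag{2}
$$
*and the distance from $\mu$ to the set of all Gaussian laws on $\mathbb R^n$ has the same asymptotic value.*

The cutoff in (1) is needed because the exponential of a nonzero cubic is not $\nu$-integrable.

In particular, any $o(M)$ linearly independent combinations of the $\psi(\gamma_k)$ are asymptotically jointly Gaussian. The case $n=1$, $\psi(\gamma)=\log(1+\gamma)$ proves, in total variation, the asymptotic Gaussianity of the mutual information that was sketched in [1].

### B. Joint cumulant moments of order 2 and 3

Let $(g,r)$ be the unique positive solution [18] of
$$
g=\tfrac1M\operatorname{Tr}\big((\rho R)^{-1}+rI\big)^{-1},\qquad r=\tfrac1M\operatorname{Tr}\big(T^{-1}+gI\big)^{-1}. \tag{3}
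$$
Define
$$
r_j=\tfrac1M\operatorname{Tr}\big((\rho R)^{-1}+rI\big)^{-j},\qquad t_j=\tfrac1M\operatorname{Tr}\big(T^{-1}+gI\big)^{-j},
$$
$$
g_2=\frac{r_2}{1-t_2r_2},\qquad g_3=\frac{r_3-t_3r_2^3}{(1-t_2r_2)^3}. \tag{4}
$$
Since $r_2\le g/r$ and $t_2\le(1-c)r/g$, we have $1-t_2r_2\ge c$. Finally, put
$$
\Theta=(I+gT)^{-1},\quad V=T\Theta^2,\quad W=T^2\Theta^3,\quad \eta_k=\Theta_{kk},\quad \phi_k=\frac{f''(\eta_k)}{f'(\eta_k)},
$$
and
$$
\Sigma^0_{kl}=g_2|V_{kl}|^2,
$$
$$
\begin{aligned}
\mathcal K_{klm}={}&2g_2^2\operatorname{Re}\big(W_{kl}V_{lm}V_{mk}+V_{kl}W_{lm}V_{mk}+V_{kl}V_{lm}W_{mk}\big)-2g_3\operatorname{Re}\big(V_{kl}V_{lm}V_{mk}\big)\\
&+\phi_k\Sigma^0_{kl}\Sigma^0_{km}+\phi_l\Sigma^0_{lk}\Sigma^0_{lm}+\phi_m\Sigma^0_{mk}\Sigma^0_{ml}.
\end{aligned}\tag{5}
$$

**Theorem 2.** *Under the standing assumptions, let $y=(\psi(\gamma_k))_{k\in\mathcal S}$ for a deterministic set $\mathcal S$ of streams. Let $\Omega$ be the inverse of $(\Sigma^0_{kl})_{k,l\in\mathcal S}$. Then*
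$$
b=\frac1M\sum\mathcal K_{klm}\mathcal K_{k'l'm'}\,\Omega_{kk'}\Omega_{ll'}\Omega_{mm'}+o(1), \tag{6}
$$
*where all six indices run over $\mathcal S$.*

The proof also gives $M\operatorname{Cov}(\gamma_k,\gamma_l)=\Sigma^0_{kl}/(\eta_k\eta_l)^2+o(1)$. Thus the order $1/M^2$ stated in [1] for the off-diagonal covariances does not hold for general $T$.

### C. Validity of the Gaussian approximation

A diagonal $T$ describes uncorrelated transmitters with possibly unequal powers.

**Corollary 3.** *In addition to the standing assumptions, let $T$ be diagonal. For any $n$ streams on the scale $\psi(\gamma)=\gamma^\lambda$, read as $\log\gamma$ when $\lambda=0$,*
$$
b=\frac nM\,\frac{9g_2}{g^2}\,(\lambda-\lambda_*)^2+o(1),\qquad \lambda_*=1-\frac{2gg_3}{3g_2^2}. \tag{7}
$$

1. *The law of $n$ SINRs is at distance at least $\operatorname{erf}\sqrt{n/(12N)}-o(1)$ from every Gaussian law. It is asymptotically Gaussian in total variation if and only if $n=o(M)$.*
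2. *If $\lambda_*$ converges, then $(\gamma_1^\lambda,\dots,\gamma_M^\lambda)$ is asymptotically Gaussian in total variation if and only if $\lambda=\lim\lambda_*$.*

*Proof.* Both $\Sigma^0$ and $\mathcal K$ are diagonal. Let $\psi_k(w)=\psi(T_{kk}w)=f(1/(1+T_{kk}w))$. At $w=g$ we have $\psi_k''/\psi_k'=-\phi_kV_{kk}-2W_{kk}/V_{kk}$. Hence (6) becomes
$$
b=\frac1M\sum_{k\in\mathcal S}g_2^{-3}\left(2g_3+3g_2^2\,\frac{\psi_k''(g)}{\psi_k'(g)}\right)^2+o(1). \tag{8}
$$
For a power, $\psi_k''(g)/\psi_k'(g)=(\lambda-1)/g$, which gives (7).

By (16) below, $g,g_2,g_3$ agree up to $o(1)$ with $M^{-1}\mathbb E\operatorname{Tr}K^j$, $j=1,2,3$, for a positive $N\times N$ matrix $K$. The Cauchy–Schwarz inequality gives $gg_3\ge g_2^2-o(1)$ and $g_2\ge\beta g^2-o(1)$. Thus $\lambda_*\le1/3+o(1)$, and $b\ge4n/N-o(1)$ when $\lambda=1$. Both assertions now follow from Theorem 1. ∎

### D. Numerical values and comparisons

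Take $R=I$, $T=I$ and all $M$ streams. With $p=g/(1+g)$, equation (3) reads $g/\rho+p=1/\beta$. Up to $o(1)$, (7) and (8) give
$$
b_{\rm SINR}=\frac{4\beta(1-\beta p^3)^2}{(1-\beta p^2)^3},\qquad
b_{\rm rate}=\frac{\beta(2-3p+\beta p^3)^2}{(1-\beta p^2)^3},\qquad
\lambda_*=1-\frac{2(1-\beta p^3)}{3(1-\beta p^2)},
$$
where the rate scale is $\log(1+\gamma)$. The table evaluates the limiting distance (2). Its first two rows use the parameters simulated in [1].

| $\beta$ | SNR | Distance for SINRs | Distance for rates | $\lambda_*$ |
|---|---|---|---|---|
| 1/2 | 3 dB | 0.287 | 0.005 | 0.27 |
| 1/2 | 30 dB | 0.317 | 0.161 | 0.33 |
| 1 | 30 dB | 0.985 | 0.031 | 0.02 |

As $\rho\to0$, the exponent $\lambda_*$ tends to the Wilson–Hilferty value $1/3$ [15]. For $\beta=1$ and $\rho\to\infty$ it tends to $0$, which is the decibel scale.

For fixed $\beta<1$, the polynomial $2-3p+\beta p^3$ has one zero in $(0,1)$. The vector of stream rates is therefore asymptotically Gaussian at exactly one SNR. For $\beta=1/2$ this is $\rho=1+2/\sqrt3$, about 3.3 dB.

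## IV. Conclusions

For well-conditioned Kronecker channels at fixed SNR, the first three moments determine the asymptotic probability of every event involving the MMSE SINRs. Two moments suffice for the sum rate and for $o(M)$ streams. For the full vector, the error of a Gaussian model is given by (2) and (6). When $T$ is diagonal, a designer can remove this error by modelling a suitable power of the SINRs. We have not quantified the rate of convergence or treated an SNR that grows with the array.

## Appendix

### A. A density expansion for functions of a Gaussian vector

Let $Z,\tilde Z$ be independent standard Gaussian vectors. For a function $h$ and a vector field $u$, put
$$
\mathcal Uh(z)=\int_0^1\mathbb E\,\nabla h\big(sz+\sqrt{1-s^2}\,\tilde Z\big)\,ds,\qquad \delta u(z)=z\cdot u(z)-\operatorname{div}u(z).
$$
We use the Poincaré inequality, Gaussian concentration, and the following facts for locally Lipschitz maps with polynomially bounded derivatives.

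* **(G1)** $\operatorname{Cov}(h_1,h_2)=\mathbb E\langle\mathcal Uh_1,\nabla h_2\rangle$ [11], [12].
* **(G2)** $\mathbb E\langle u,\nabla h\rangle=\mathbb E[h\,\delta u]$ and $\mathbb E(\delta u)^2\le\mathbb E|u|^2+\mathbb E|Du|^2$ [12].
* **(G3)** For a vector-valued $h$, a seminorm $\mathsf n$ and $q\ge1$, $\mathbb E\,\mathsf n(h-\mathbb Eh)^q\le(\pi/2)^q\,\mathbb E\,\mathsf n(Dh(Z)\tilde Z)^q$ [16].
* **(G4)** For symmetric $n\times n$ matrices $A_k$, $\mathbb P(\|\sum_kZ_kA_k\|>t)\le2n\exp\big(-t^2/(2\|\sum_kA_k^2\|)\big)$ [17].

Let $F=(F_1,\dots,F_n)$, $n\le M$, be centered smooth functions of $Z$ with bounded derivatives. Define
$$
\tau_{kl}=\langle\mathcal UF_k,\nabla F_l\rangle,\qquad \Gamma_{klm}=\langle\mathcal U\tau_{kl},\nabla F_m\rangle .
$$
Consider the following conditions, in which $v$ is any constant vector.

* **(A1)** $|\nabla(v\cdot F)|\le C|v|$ and $\sum_l|\nabla\sum_kv_k\tau_{kl}|^2\le C|v|^2/M$.
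* **(A2)** $\mathbb E|\Gamma-\mathbb E\Gamma|^2\to0$.
* **(A3)** There is a $C$-Lipschitz function $0\le\chi\le1$ with $\mathbb E\chi\to1$. Near its support there are smooth vector fields $\zeta_l$ with $\langle\zeta_l,\nabla F_k\rangle=I_{kl}$ and $|\sum_lv_l\zeta_l|+|D\sum_lv_l\zeta_l|\le C|v|$.

**Proposition 4.** *If $x=F(Z)$ has identity covariance and (A1)–(A3) hold, then all conclusions of Theorem 1 hold for $x$.*

*Proof.* **Step 1: bounds on the cubic.** By (G1), $\mathbb E\tau=I$ and
$$
\kappa_{klm}=\mathbb E[\tau_{kl}x_m+\tau_{km}x_l]=\mathbb E[\Gamma_{klm}+\Gamma_{kml}]. \tag{9}
$$
Condition (A1) gives $|D\tau|\le C$. By the Poincaré inequality and concentration, $|\tau-I|$ is bounded in every $L^q$.

Write $\kappa[v]_{lm}=\sum_kv_k\kappa_{klm}$ and $(\kappa:A)_k=\sum_{l,m}\kappa_{klm}A_{lm}$. The $x_m$ are orthonormal, so Bessel's and Poincaré's inequalities applied to (9) give
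$$
|\kappa[v]|\le C|v|/\sqrt M,\qquad |\kappa:A|\le C|A|/\sqrt M. \tag{10}
$$
The second bound is the dual of the first. In particular, $b\le Cn/M$.

We have $\nabla Y(z)=\frac12\kappa:(zz^{\mathsf T}-I)$ and $D^2Y(z)=\kappa[z]$. Given $Z$, the vector $DF(Z)\tilde Z$ is Gaussian with covariance at most $CI$. By (G3), the $L^q$ norm of any seminorm of $x$ is therefore at most $C$ times its value under $\nu$. Also $\|\sum_k\kappa[e_k]^2\|\le C/M$ by (10). Using (G4), we obtain
$$
\|\kappa[x]\|\to0\quad\text{and}\quad|\kappa[x]|=O(1)\qquad\text{in every }L^q. \tag{11}
$$

Since $\mathbb E\nabla Y(x)=0$, the Poincaré inequality gives $\mathbb E|\nabla Y(x)|^2\le C$. The $Z$-gradient of $|\nabla Y(x)|$ is at most $C\|\kappa[x]\|$, so its fluctuations vanish in every $L^q$. Hence $\limsup_M\|\nabla Y(x)\|_q\le C$, with $C$ independent of $q$. As $\mathbb EY(x)=b/6$, (G3) gives $\limsup_M\|Y(x)\|_q\le C\sqrt q$. Markov's inequality then yields
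$$
\limsup_M\mu(|Y|\ge L)\le Ce^{-cL^2}. \tag{12}
$$

Under $\nu$, the same reasoning shows that $|\nabla Y|^2$ concentrates at its mean $b/2$. Since $\delta\nabla Y=3Y$, we have $\int3Yh(Y)\,d\nu=\int h'(Y)|\nabla Y|^2d\nu$ for test functions $h$. By Stein's characterization, $Y$ is asymptotically $\mathcal N(0,b/6)$ under $\nu$.

**Step 2: an approximate integration by parts.** Let $\varphi$ be a smooth vector field on $\mathbb R^n$ with polynomially bounded derivatives. All functions in this step are evaluated at $x$. Two applications of (G1) give
$$
\mathbb E\,\delta\varphi=\mathbb E\sum_{k,l}(\tau-I)_{kl}\,\partial_l\varphi_k=\mathbb E\sum_{k,l,m}\Gamma_{klm}\,\partial_l\partial_m\varphi_k .
$$
The first equality implies $|\mathbb E\,\delta\varphi|\le C\|D\varphi\|_2$ for every such field. Put $a=\kappa:D\varphi$ and $a'=\kappa[x]\varphi$. The second equality, (A2) and (9) imply
$$
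\mathbb E\,\delta\varphi=\tfrac12\mathbb E\operatorname{div}a+o(1)\|D^2\varphi\|_2 .
$$
Direct differentiation shows that $\operatorname{div}a=2\varphi\cdot\nabla Y-\delta a-\delta a'$. By (10),
$$
|Da|\le CM^{-1/2}|D^2\varphi|,\qquad |Da'|\le CM^{-1/2}|\varphi|+\|\kappa[x]\|\,|D\varphi| .
$$
Applying the first estimate to $a$ and $a'$, and using (11), we conclude that
$$
\mathbb E[\delta\varphi-\varphi\cdot\nabla Y]=o(1)\big(\|\varphi\|_4+\|D\varphi\|_4+\|D^2\varphi\|_4\big), \tag{13}
$$
uniformly in $\varphi$.

**Step 3: smoothed test functions.** For continuous $h$ with $|h|\le1$, let
$$
h_t(z)=\int h\big(e^{-t}z+\sqrt{1-e^{-2t}}\,z'\big)\,d\nu(z').
$$
Then $\partial_th_t=-\delta\nabla h_t$. Bessel's inequality for Hermite polynomials gives the dimension-free bound $|D^jh_t|\le\sqrt{j!}\,(e^{2t}-1)^{-j/2}$.

Fix $L$ and let $w(s)=e^{-s}\theta(s)$. Here $0\le\theta\le1$ is smooth, equals $1$ on $[-L,L]$, vanishes outside $[-L-1,L+1]$, and satisfies $|\theta'|\le2$. For $\varphi=w(Y)\nabla h_t$,
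$$
\delta\varphi-\varphi\cdot\nabla Y=-w(Y)\,\partial_th_t-e^{-Y}\theta'(Y)\,\nabla Y\cdot\nabla h_t .
$$
For $t\ge\varepsilon$, Step 1 bounds the norms in (13) by $C_{L,\varepsilon}e^{-t}$. We integrate over $t\ge\varepsilon$, using $\int_0^\infty(e^{2t}-1)^{-1/2}dt=\pi/2$, the Cauchy–Schwarz inequality and (12). Uniformly in $h$, this gives
$$
\left|\mathbb E\Big[w(Y(x))\Big(h_\varepsilon(x)-\int h\,d\nu\Big)\Big]\right|\le Ce^{L-cL^2}+o(1), \tag{14}
$$
where $c$ and $C$ do not depend on $L$ or $\varepsilon$.

**Step 4: removing the smoothing.** Put $\omega=\chi\,w(Y(x))$ and $u_k=\omega\sum_l(\tau-I)_{kl}\zeta_l$. By (G1), (A3) and (G2),
$$
\mathbb E[\omega\,\delta\varphi(x)]=\mathbb E\sum_k\varphi_k(x)\big(\langle\mathcal UF_k,\nabla\omega\rangle+\delta u_k\big).
$$
Condition (A3) also gives
$$
\sum_k\big(|u_k|^2+|Du_k|^2\big)\le C(\omega^2+|\nabla\omega|^2)\,|\tau-I|^2+C\omega^2|D\tau|^2 .
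$$
By Step 1, the right side has expectation at most $C_L$. So (A1) and (G2) give $|\mathbb E[\omega\,\delta\varphi(x)]|\le C_L\sup|\varphi|$. Taking $\varphi=\nabla h_t$ and integrating over $0<t<\varepsilon$, we find
$$
\big|\mathbb E[\omega\,(h(x)-h_\varepsilon(x))]\big|\le C_L\sqrt\varepsilon .
$$
Removing $\chi$ costs $o(1)$. Letting $M\to\infty$ and then $\varepsilon\to0$, we see that (14) holds with $h$ in place of $h_\varepsilon$.

Thus $w(Y)\mu$ and $c_L\nu$, where $c_L=\mathbb E\,w(Y(x))$, differ in variation by at most $Ce^{L-cL^2}+o(1)$. On $\{|Y|\le L\}$, the measures $\mu$ and $c_Le^Y\nu$ therefore differ by at most $Ce^{2L-cL^2}+o(1)$. Compare their masses, using (12) and the limit law of $Y$ under $\nu$. This shows that $c_Le^{b/12}\to1$ as $M\to\infty$ and then $L\to\infty$, which proves (1).

It follows that, for a standard normal $\xi$,
$$
d_{\rm TV}(\mu,\nu)=\mathbb E\big(1-e^{\sqrt{b/6}\,\xi-b/12}\big)_++o(1)=\operatorname{erf}\sqrt{b/48}+o(1).
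$$

**Step 5: other Gaussian laws.** Let $\nu'=\mathcal N(a,A^2)$ with $A\succeq0$. Pass to a subsequence on which $b$ and $d_{\rm TV}(\nu',\nu)$ converge. We may assume $\lim b>0$. By (1), sets of vanishing $\nu$-measure have vanishing $\mu$-measure. So if $d_{\rm TV}(\nu',\nu)\to1$, then $d_{\rm TV}(\nu',\mu)\to1$.

Otherwise the Hellinger affinity
$$
\det\big(2A(I+A^2)^{-1}\big)^{1/2}\exp\big(-\tfrac14a^{\mathsf T}(I+A^2)^{-1}a\big)
$$
is bounded below. This forces $|a|+|B|=O(1)$, where $B=A-I$. For $z\sim\nu$, Taylor's formula, (10) and the Gaussian case of (11) give
$$
Y(a+Az)-Y(z)=a\cdot\nabla Y+\delta(B\nabla Y)+z\cdot(\kappa:B)+o_{\mathbb P}(1).
$$
The three displayed terms vanish in $L^2$ by the same bounds and (G2). So $Y$ is asymptotically $\mathcal N(0,b/6)$ under $\nu'$, while (1) makes it asymptotically $\mathcal N(b/6,b/6)$ under $\mu$. The event $\{Y>b/12\}$ separates the two laws by $\operatorname{erf}\sqrt{b/48}+o(1)$. ∎

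### B. Proof of Theorem 1

We regard $Z=\sqrt2\,G$ as a real standard Gaussian vector, with inner product $\operatorname{Re}\operatorname{Tr}(A^*B)$. We may take the rows of $\Lambda$ orthonormal, since this changes $x$ only by an orthogonal map.

For suitable $c_0,C_0$, we have $\|X\|\le C_0$ and $\min_k|Xe_k|\ge c_0$ with probability $1-O(e^{-cM})$. Choose a Lipschitz cutoff $\chi$ that equals $1$ on this event and is supported where $\|X\|\le2C_0$ and $\min_k|Xe_k|\ge c_0/2$. The inequalities
$$
|Xe_k|^2/(1+\|X\|^2)\le\gamma_k\le|Xe_k|^2
$$
confine the $\gamma_k$ to a compact subset of $(0,\infty)$ on this support. They also bound every fixed moment of $\psi(\gamma_k)$ for large $M$. We may therefore modify $f$ near $0$ and $1$ to make it smooth on $[0,1]$. This changes the law and the first three moments of $y$ by $O(e^{-cM})$, which affects neither theorem. Put
$$
F_k=\sqrt M\,\big(f(Q_{kk})-\mathbb Ef(Q_{kk})\big),\qquad k=1,\dots,M.
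$$

Call a matrix function of finitely many copies of $Z$ *tame* if its operator norm is at most $C$ and it is $CM^{-1/2}$-Lipschitz for $|\cdot|$. Products, transposes and adjoints of tame matrices are tame. The matrices $Q$, $XQ$ and $XQX^*$ have norm at most $1$, and
$$
dQ=-Q\,dX^*\,XQ-QX^*\,dX\,Q,\qquad d(XQ)=(I-XQX^*)\,dX\,Q-XQ\,dX^*\,XQ .
$$
Since also $XQX^*=I-(I+XX^*)^{-1}$, all three are tame. Moreover,
$$
\nabla F_k=P_1e_ke_k^*P_2^*,\qquad P_1=-\sqrt{2\rho}\,R^{1/2}XQ\operatorname{diag}(f'(Q_{jj})),\qquad P_2=T^{1/2}Q,
$$
with $P_1,P_2$ tame. Consequently
$$
S_{kl}(Z'',Z'):=\langle\nabla F_k(Z''),\nabla F_l(Z')\rangle=\operatorname{Re}(A_{kl}B_{lk}),
$$
where $A=P_1(Z'')^*P_1(Z')$ and $B=P_2(Z')^*P_2(Z'')$ are tame.

**Condition (A1).** Let $D_v=\operatorname{diag}(v)$. Then $|\nabla(v\cdot F)|=|P_1D_vP_2^*|\le C|v|$. Next, $\sum_kv_k\tau_{kl}$ is an average of terms $\operatorname{Re}(BD_vA)_{ll}$. The gradient of such a term is at most $CM^{-1/2}(|D_vAe_l|+|D_vB^*e_l|)$. The squares of these bounds sum over $l$ to at most $C|v|^2/M$.

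**Condition (A2).** Let $Z,Z',Z''$ be a Markov chain of standard Gaussian vectors with successive correlations $s'$ and $s$. By definition,
$$
\Gamma_{klm}=\int_0^1\!\!\int_0^1\mathbb E\big[(s\,\partial''+\partial')S_{kl}(Z'',Z')\,\big|\,Z\big]\,ds\,ds', \tag{15}
$$
where $\partial''$ and $\partial'$ differentiate the two arguments in the rank-one direction $\nabla F_m(Z)$.

By the formulas for $dQ$ and $d(XQ)$, the derivative in (15) is $M^{-1/2}$ times a bounded number of real parts of products
$$
A_{kl}A'_{lm}A''_{mk},\qquad A_{kl}A'_{kl}B_{km}B'_{km},\qquad A_{kl}A'_{kl}B_{lm}B'_{lm},
$$
where the letters now denote arbitrary tame matrices. The last two types arise only when $f'$ is differentiated.

Replace the factors by their expectations, one at a time. Whichever factor is replaced, two of the remaining factors connect all three indices. The sum of the squared remaining product over $k,l,m$ is therefore at most $CM$. Gaussian concentration gives $\mathbb E\max_{i,j}|A_{ij}-\mathbb EA_{ij}|^2\le C\log M/M$ for tame $A$. So $\Gamma$ is within $C\sqrt{\log M/M}$ in $L^2$ of a deterministic tensor.

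**Condition (A3).** The linear vector field $\xi_j(Z)=M^{-1/2}ZT^{1/2}e_je_j^*T^{-1/2}$ rescales the $j$th column of $X$. On the support of $\chi$ it satisfies $|\sum_jv_j\xi_j|+|D\sum_jv_j\xi_j|\le C|v|$. We compute
$$
J_{kj}:=\langle\nabla F_k,\xi_j\rangle=-2f'(Q_{kk})\,\big(I_{kj}Q_{kk}-|Q_{kj}|^2\big).
$$
The matrix in parentheses is symmetric, with nonpositive off-diagonal entries. On the support of $\chi$, its row sums are
$$
(Q-Q^2)_{kk}\ge|Xe_k|^2/(1+\|X\|^2)^2\ge c .
$$
Hence $\|J^{-1}\|\le C$ there. Also $|\nabla J_{kj}|\le CM^{-1/2}(I_{kj}+|Q_{kj}|)$, so $|DJ|\le C$. The fields $\zeta_l=\sum_j(J^{-1})_{jl}\xi_j$ satisfy (A3).

**Standardization.** Let $\Sigma=\operatorname{Cov}(F)$. The Poincaré inequality gives $\Sigma\preceq CI$. By (G2),
$$
|v|^2\,\mathbb E\chi=\mathbb E\Big[(v\cdot F)\,\delta\Big(\chi\sum_lv_l\zeta_l\Big)\Big]\le C|v|\sqrt{v^{\mathsf T}\Sigma v},
$$
so $\Sigma\succeq cI$. Now $x=\Lambda'F$ with $\Lambda'\Sigma\Lambda'^{\mathsf T}=I$. Thus $\Lambda'$ and its right inverse $\Sigma\Lambda'^{\mathsf T}$ have bounded norms. Conditions (A1)–(A3) pass from $F$ to $x$, and Proposition 4 applies. ∎

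### C. Proof of Theorem 2

**Step 1: one quadratic form.** Work in an eigenbasis of $T$. Let $u$ be a unit vector supported on a set $P$ of three coordinates, and let $X_{-}$ be $X$ without these columns. The Schur complement formula gives
$$
Q_{PP}=\big(I+M^{-1}T_P^{1/2}G_P^*KG_PT_P^{1/2}\big)^{-1},\qquad K=\rho R^{1/2}(I+X_-X_-^*)^{-1}R^{1/2},
$$
with $K$ independent of $G_P$. Put $\hat g_j=M^{-1}\operatorname{Tr}K^j$ and $g_1=g$. By concentration, $\hat g_j-\mathbb E\hat g_j=O(1/M)$ in every $L^q$. We claim that
$$
\mathbb E\hat g_j=g_j+O(M^{-3/4}),\qquad j=1,2,3. \tag{16}
$$

We use the estimate of [18], restated in [8, Proposition 1]: under the standing assumptions, $M^{-1}\mathbb E\operatorname{Tr}[\rho R(I+XX^*)^{-1}]=g+O(M^{-2})$. Deleting three columns changes the left side by $O(1/M)$. Replacing $(\rho R)^{-1}$ by $(\rho R)^{-1}+zI$ therefore gives
$$
M^{-1}\mathbb E\operatorname{Tr}\big[K(I+zK)^{-1}\big]=g(z)+O(1/M),
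$$
uniformly for $z\in[0,1]$, where $g(z)$ solves the modified system (3). The left side and $g(z)$ have bounded derivatives of every order, the latter because $1-t_2r_2\ge c$. By the Landau–Kolmogorov inequality with eight derivatives, their first two derivatives agree up to $O(M^{-3/4})$. Differentiating (3) gives $-g'(0)=g_2$ and $g''(0)/2=g_3$. This proves (16).

Condition on $K$ and set $\Xi=M^{-1}G_P^*KG_P-\hat g_1I$. For Hermitian $B$ and $j\ge2$, the $j$th cumulant of $\operatorname{Tr}B\Xi$ is $(j-1)!\,M^{1-j}\hat g_j\operatorname{Tr}B^j$. Moments of order $j$ of the entries of $\Xi$ are thus $O(M^{-\lceil j/2\rceil})$. With $\hat\Theta=(I+\hat g_1T_P)^{-1}$ and $a=T_P^{1/2}\hat\Theta u$, the resolvent expansion reads
$$
u^*Qu=u^*\hat\Theta u-a^*\Xi a+a^*\Xi\,T_P\hat\Theta\,\Xi a-\cdots,
$$
with remainder $O(|\Xi|^{j+1})$ after order $j$. The conditional mean, variance and third cumulant are therefore
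$$
u^*\hat\Theta u+O(M^{-1}),\qquad
\frac{\hat g_2|a|^4}{M}+O(M^{-2}),\qquad
\frac{6\hat g_2^2|a|^4\,a^*T_P\hat\Theta a-2\hat g_3|a|^6}{M^2}+O(M^{-3}).
$$
The first fluctuates by $O(M^{-1})$ and the second by $O(M^{-2})$. The law of total cumulance and (16) now give
$$
\begin{aligned}
M\operatorname{Var}(u^*Qu)&=g_2(u^*Vu)^2+O(M^{-3/4}),\\
M^2\operatorname{cum}_3(u^*Qu)&=6g_2^2(u^*Vu)^2\,u^*Wu-2g_3(u^*Vu)^3+O(M^{-3/4}).
\end{aligned}\tag{17}
$$

**Step 2: the full tensor for $f(q)=q$.** Let $\kappa^F$ be the third cumulant tensor of $F$. Only products $A_{kl}A'_{lm}A''_{mk}$ now occur in (15).

If $Z$ is multiplied on the right by a unitary matrix commuting with $T$, each of $A,A',A''$ is conjugated by that matrix. Their expectations are therefore diagonal in an eigenbasis of $T$. The diagonal entries are real, because complex conjugation of $Z$ in eigenbases of $R$ and $T$ preserves its law.

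Let $U$ be the eigenvector matrix of $T$, and put $\Pi^i_{kl}=U_{ki}\bar U_{li}$. By (9) and the proof of (A2), there are real numbers $d_{hij}$ such that
$$
\kappa^F_{klm}=M^{-1/2}\sum_{h,i,j}d_{hij}\operatorname{Re}\big(\Pi^h_{kl}\Pi^i_{lm}\Pi^j_{mk}\big), \tag{18}
$$
up to a tensor of norm $o(1)$. Symmetrizing in $k,l,m$ does not increase the error, and it makes $d$ symmetric.

Formula (15) holds with the same matrices when $e_k,e_l,e_m$ are all replaced by $u$. Each factor is bounded and has variance $O(1/M)$. Hence, with $w_i=u^*\Pi^iu$,
$$
M^2\operatorname{cum}_3(u^*Qu)=\sum_{h,i,j}d_{hij}w_hw_iw_j+O(1/M).
$$
Compare this with (17), as cubic forms in three weights. Writing $V_i,W_i$ for the eigenvalues of $V,W$, we obtain
$$
d_{hij}=2g_2^2(W_hV_iV_j+V_hW_iV_j+V_hV_iW_j)-2g_3V_hV_iV_j+\epsilon_{hij},
$$
with $|\epsilon_{hij}|\le\epsilon=CM^{-3/4}$.

For fixed $k,l$, the sum $\sum_{h,i,j}\epsilon_{hij}\Pi^h_{kl}\Pi^i_{lm}\Pi^j_{mk}$ equals $(UBU^*)_{mm}$, where
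$$
B_{ji}=\bar U_{kj}U_{li}\sum_h\epsilon_{hij}U_{kh}\bar U_{lh}.
$$
Since $|B_{ji}|\le\epsilon|U_{kj}||U_{li}|$, we have $|B|\le\epsilon$. The error contributed to (18) thus has norm at most $M^{-1/2}\cdot M\epsilon=o(1)$. So $|\kappa^F-M^{-1/2}\mathcal K|\to0$, with all $\phi_k=0$.

The same argument applies to the covariance, with two factors in place of three. Let $\sigma_{kl}(s)=\operatorname{Re}(\mathbb EA_{kl}\,\mathbb EB_{lk})$ be the deterministic counterpart of $S_{kl}$ at correlation $s$, and let $\bar\Sigma=\int_0^1\sigma(s)\,ds$. Then $\Sigma_{kl}=\bar\Sigma_{kl}+O(1/M)$. By the first line of (17), each row of $\bar\Sigma-\Sigma^0$ has norm $O(\epsilon)$. In particular, $|\Sigma-\Sigma^0|=O(1)$.

**Step 3: a general scale.** The matrix $\mathbb EQ$ is diagonal in an eigenbasis of $T$, so Step 1 gives $\|\mathbb EQ-\Theta\|\to0$. By concentration, $\max_k|Q_{kk}-\eta_k|\to0$ in $L^2$.

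Divide $F_k$ by $f'(\eta_k)$, which leaves $b$ unchanged. Replace $f'(Q_{kk})$ and $f''(Q_{kk})$ by their values at $\eta_k$. In $L^2$, this changes $\tau$ by $o(1)$ in operator norm and $\Gamma$ by $o(1)$ in Euclidean norm. Thus $|\Sigma-\Sigma^0|=o(\sqrt M)$, and the entries of $\Sigma-\Sigma^0$ tend to zero.

As in the proof of (A2), the terms of (15) in which $f'$ is differentiated equal
$$
M^{-1/2}\int_0^1\!\!\int_0^1\sigma_{kl}(s)\,\big[s\,\phi_k\,\sigma_{km}(ss')+\phi_l\,\sigma_{lm}(s')\big]\,ds\,ds',
$$
up to a tensor of norm $o(1)$. By (9), we must add the same expression with $l$ and $m$ exchanged. Since $\int_0^1s\,\sigma(ss')\,ds'=\int_0^s\sigma$, the total is
$$
M^{-1/2}\big(\phi_k\bar\Sigma_{kl}\bar\Sigma_{km}+\phi_l\bar\Sigma_{lk}\bar\Sigma_{lm}+\phi_m\bar\Sigma_{mk}\bar\Sigma_{ml}\big).
$$
The row bound of Step 2 lets us replace $\bar\Sigma$ by $\Sigma^0$. Hence $|\kappa^F-M^{-1/2}\mathcal K|\to0$ for every scale.

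Finally, $b$ is exactly the sum in (6) with $\kappa^F$ in place of $M^{-1/2}\mathcal K$ and $\Sigma_{\mathcal S}^{-1}$ in place of $\Omega$. Both inverses are bounded, since $\Sigma\succeq cI$ and, by the Schur product theorem, $\Sigma^0\succeq g_2\lambda_{\min}(V)^2I$. So $|\Sigma_{\mathcal S}^{-1}-\Omega|=o(\sqrt M)$. The bound (10) also holds for $\kappa^F$. Each of the three replacements of $\Sigma_{\mathcal S}^{-1}$ by $\Omega$ therefore changes the sum by at most $CM^{-1/2}|\Sigma_{\mathcal S}^{-1}-\Omega|=o(1)$. Replacing $\kappa^F$ by $M^{-1/2}\mathcal K$ then gives (6). ∎

## References

[1] A. L. Moustakas, K. R. Kumar and G. Caire, "Performance of MMSE MIMO receivers: A large N analysis for correlated channels," arXiv:0902.3593.

[2] K. R. Kumar, G. Caire and A. L. Moustakas, "Asymptotic performance of linear receivers in MIMO fading channels," arXiv:0810.0883.

[3] D. Tse and O. Zeitouni, "Linear multiuser receivers in random environments," *IEEE Trans. Inf. Theory*, 2000.

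[4] G.-M. Pan, M.-H. Guo and W. Zhou, "Asymptotic distributions of the signal-to-interference ratios of LMMSE detection in multiuser communications," arXiv:math/0703014.

[5] A. Kammoun, M. Kharouf, W. Hachem and J. Najim, "A central limit theorem for the SINR at the LMMSE estimator output for large dimensional signals," arXiv:0810.1808.

[6] P. Li, D. Paul, R. Narasimhan and J. Cioffi, "On the distribution of SINR for the MMSE MIMO receiver and performance analysis," *IEEE Trans. Inf. Theory*, 2006.

[7] A. L. Moustakas and P. Kazakopoulos, "SINR statistics of correlated MIMO linear receivers," arXiv:1209.3047.

[8] C. Artigue and P. Loubaton, "On the precoder design of flat fading MIMO systems equipped with MMSE receivers: A large system approach," arXiv:0911.0351.

[9] E. Meckes and M. Meckes, "Random matrices with prescribed eigenvalues and expectation values for random quantum states," *Trans. Amer. Math. Soc.*, 2020.

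[10] M. Z. Rácz and J. Richey, "A smooth transition from Wishart to GOE," *J. Theoret. Probab.*, 2019.

[11] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, 2009.

[12] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press, 2012.

[13] M. Ledoux, I. Nourdin and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, 2015.

[14] K. V. Mardia, "Measures of multivariate skewness and kurtosis with applications," *Biometrika*, 1970.

[15] E. B. Wilson and M. M. Hilferty, "The distribution of chi-square," *Proc. Natl. Acad. Sci. USA*, 1931.

[16] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

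[18] W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim and L. Pastur, "A new approach for mutual information analysis of large dimensional multi-antenna channels," *IEEE Trans. Inf. Theory*, 2008.
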